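# A Multilevel Approach to the Union Bound: Nearly Instance-Optimal Combinatorial Bandits on Narrow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz-Samuels, Jain, Karnin and Jamieson measure the cost of the union bound in pure exploration by a Gaussian width $\gamma^*$. This paper asks whether that cost must be paid on narrow layered networks, such as the one in their shortest path experiment. There $\gamma^*$ can exceed the information-theoretic lower bound $\rho^*$ by a factor proportional to the dimension. We show that almost none of this factor is necessary. On networks of width $w$ and length $L$, one algorithm finds the best path of every instance with $(w\log L)^{O(w)}\rho^*$ samples, up to a confidence factor and two extra pulls per arm. The result extends to all classes defined by banded constraints, including matchings in graphs of bounded bandwidth. The main tool is an estimator of the optimal value that recurses on the width and never finds a good path. A lower bound shows that the exponent of $\log L$ must be linear in $w$.

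## 1 Introduction

In combinatorial pure exploration, a learner is given a class $\mathcal Z\subset\{0,1\}^d$ and noisy access to the coordinates of an unknown $\theta\in\mathbb R^d$. It must identify $z_*=\arg\max_{z\in\mathcal Z}\theta^\top z$ with probability $1-\delta$. Every algorithm needs order $\rho^*\log(1/\delta)$ samples, where $\rho^*$ is the cost of making each single comparison with $z_*$ reliable [2, 3].

Making all comparisons reliable at once costs $\rho^*\log|\mathcal Z|$ by a union bound. The Peace algorithm of Katz-Samuels et al. [1] lowers this to a Gaussian width $\gamma^*$. They prove that non-interactive maximum likelihood needs order $\gamma^*$ samples, and that $\gamma^*$ is within a factor $\log d$ of optimal for matroids.

Their shortest path experiment is not a matroid. It uses a long feed-forward network with four nodes per layer. Such networks are the standard setting of dynamic programming, yet $\gamma^*/\rho^*$ can be of order $d$ on them, the largest order possible. *Does a narrow network force a learner to pay for its exponentially many paths?*

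We show that it does not. First, we give an algorithm that is within a polylogarithmic factor of $\rho^*$ on **every** instance of bounded width, without knowledge of $\theta$ (Theorem 2). This improves the guarantee of Peace by a factor as large as $d/\mathrm{polylog}(d)$. Second, for every class with a bounded-width branching program, we determine the cost of estimating $\max_z\theta^\top z$ up to polylogarithmic factors (Theorem 3). Finally, we check that the exponent in the first guarantee has the right order in the width (Theorem 1).

## 2 Preliminaries

A pull of arm $i$ returns an independent $N(\theta_i,1)$ variable. A possibly randomized algorithm is *$\delta$-PAC* if, whenever $z_*$ is unique, it stops and returns $z_*$ with probability at least $1-\delta$.

Let $\Delta_z=\theta^\top(z_*-z)$. For a positive probability vector $\lambda$, let $A(\lambda)=\mathrm{diag}(\lambda)$. With $\eta\sim N(0,I_d)$, the two complexities of [1] are

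$$\rho^*=\inf_\lambda\max_{z\ne z_*}\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{\Delta_z^2},\qquad \gamma^*=\inf_\lambda\Big(\mathbb E\max_{z\ne z_*}\frac{(z_*-z)^\top A(\lambda)^{-1/2}\eta}{\Delta_z}\Big)^2 .$$

**Definition 1 (Trellis).** Partition $[d]$ into blocks $B_1,\dots,B_L$, where $L\ge2$ and blocks may be empty. A *trellis of width $w$* is a simple directed graph with vertex layers $V_0,\dots,V_L$, each of size at most $w$. The layer $V_0$ is a single source and $V_L$ is a single sink. Each arc goes from some $V_{t-1}$ to $V_t$ and has a label in $\{0,1\}^{B_t}$. Every vertex lies on a source–sink path.

The trellis *represents* the class $\mathcal Z$ of label sequences of source–sink paths. It is *observable* if arcs of the same layer with the same label have the same head. We write $m=\max_t|B_t|$.

**Example 1 (Paths).** A layered network with at most $w$ nodes per layer is an observable trellis for its own paths. Each arc is an arm and is labelled by its indicator, so $m\le w^2$.

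**Example 2 (Banded constraints).** Suppose $\mathcal Z$ is defined by arbitrary constraints, each involving at most $k+1$ consecutive coordinates. Take blocks of size $k$, let a vertex record the pattern of the latest block, and end with an empty block. This gives an observable trellis with $w\le2^k$ and $m\le k$. Perfect matchings and independent sets in graphs of bounded bandwidth have this form.

**Example 3 (Branching programs).** A class accepted by a width-$w$ branching program that reads $z_1,\dots,z_d$ in order has a trellis of width $2w$, whose vertices also remember the last bit. This trellis need not be observable.

## 3 Review of Multilevel Sampling

Take $\mathcal Z=\{0,1\}^d$, whose optimal value is $\sum_iD_i$ with $D_i=\max(\theta_i,0)$. Any one item can be evaluated to accuracy $\epsilon$ with $O(d^2/\epsilon^2)$ samples. The empirical maximum needs order $d^3/\epsilon^2$ samples, because the biases of its $d$ terms add. This bias is what the Gaussian width measures.

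Multilevel sampling [7, 8] removes the bias. Let $\widehat D_{i,j}$ estimate $D_i$ to accuracy $s2^{-j}$, and let $\xi_{i,j}$ be independent Bernoulli$(4^{-j})$ variables. Form

$$\sum_i\Big[\widehat D_{i,0}+\sum_{j=1}^n4^j\xi_{i,j}\big(\widehat D_{i,j}-\widehat D_{i,j-1}\big)\Big],\tag{1}$$

computing only the estimates that appear. The bias is that of the finest level. Each level costs about $d/s^2$ samples and contributes variance $O(ds^2)$. The total cost is therefore $d^2/\epsilon^2$ up to logarithms.

The weight of a longest path is not a sum of local terms. We can bisect the network and correct for the interaction between the halves, but the correction is again a longest path problem. Repeating this gives a recursion of depth $\log L$, whose losses multiply.

Our recursion has depth $w$. The correction depends only on *differences* between weights of best paths from a common vertex. Two such paths can be taken to agree up to their last common vertex. After it they are disjoint, so each lies in a network of width $w-1$. We cannot afford to find the two paths, but Section 5.1 shows how to find a boundary that separates them.

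## 4 Benchmarks for the sample complexity

It is always true that $\gamma^*\le d\rho^*$ [1]. Width three already attains this order.

**Proposition 1.** *For every $L\ge2$ there is a best path instance of width $3$ and length $L$ with $\rho^*\le10L^2$ and $\gamma^*\ge(L-1)^3/(2\pi)$.*

Some overhead over $\rho^*$ is unavoidable for adaptive algorithms as well.

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. For every $w\ge3$ there are layered networks of width $w$ and arbitrarily large length $L$ on which every $0.05$-PAC algorithm has an instance with $\rho^*\le L^4$ where, with probability at least $1/2$, it uses more than*

$$\big(c\log L/w\big)^{w-2}(\rho^*+d)$$

*samples.*

## 5 Fixed Confidence Setting Algorithms

By appending empty blocks, assume that $L$ is a power of two, and put $n=\log_2L+1$. A *dyadic interval* has the form $[i2^j,(i+1)2^j]\subset[0,L]$. There are $n$ dyadic lengths.

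For vertices $a,b$, let $M(a,b)$ be the largest weight of a path from $a$ to $b$, or $-\infty$ if there is none. The *matrix of* $[p,q]$ is $(M(a,b))_{a\in V_p,b\in V_q}$. Matrices of adjacent intervals multiply in the $(\max,+)$ sense, and entrywise errors at most add. The *gap* $\Delta_u$ of a vertex is the least gap of a source–sink path through it.

Algorithm 1 maintains active sets $A_t\subset V_t$. For $p<t<q$ and active vertices $a\in A_p$, $u\in A_t$, $b\in A_q$, define the *local gap*

$$g_{ab}(u)=\max_{u'\in A_t}\big[M(a,u')+M(u',b)\big]-\big[M(a,u)+M(u,b)\big].$$

The algorithm enlarges a window around layer $t$ until the local gaps no longer depend on the boundary vertices $a,b$.

> **Algorithm 1: Window elimination.** Set $H=d\sqrt{2\log(4d/\delta)}$, $\epsilon_k=2^{1-k}H$ and $\delta_k=\delta/(8w^2Lk^2)$.
>
> Pull each arm once. Let $A_t$ contain the vertices of $V_t$ with empirical gap at most $H$.
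>
> In round $k=1,2,\dots$, process each $t$ with $|A_t|\ge2$ by trying the radii $\ell=1,2,4,\dots$:
>
> 1. Let $p=\max(t-\ell,0)$ and $q=\min(t+\ell,L)$. Split each of $[p,t]$ and $[t,q]$ into at most $2n$ dyadic intervals.
> 2. For each of these intervals not yet treated in this round, estimate every entry of its matrix by VALUE (Section 5.1), with accuracy $\epsilon_k/(64n)$ and failure probability $\delta_k$.
> 3. Multiply the estimates to obtain $\widehat g_{ab}(u)$. The window is *conclusive* if $M(a,u)$ and $M(u,b)$ are finite for all active $a,u,b$, and for each $u$ the values $\widehat g_{ab}(u)$ vary by at most $\epsilon_k/4$ over $(a,b)$.
> 4. At the first conclusive window, mark each $u$ with $\min_{a,b}\widehat g_{ab}(u)>\epsilon_k/2$ and go to the next $t$.
>
> Delete the marked vertices at the end of the round. When every $A_t$ is a singleton, return the remaining path.

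**Theorem 2 (Main result).** *Let $\mathcal Z$ be represented by an observable trellis, and let $\delta\in(0,1/2)$. For every $\theta$ with a unique optimum, with probability at least $1-\delta$, Algorithm 1 returns $z_*$ using at most*

$$2d+m^2\,(Cw\log L)^{9w}\,\rho^*\log\Big(\frac{\log(3+d+\rho^*)}{\delta}\Big)$$

*samples, where $C$ is a universal constant.*

For paths of fixed width $w\ge3$, the best possible overhead over $\rho^*$ is thus $(\log L)^{\Theta(w)}$, apart from the iterated logarithm. On the instance of Proposition 1, Algorithm 1 uses $L^2\,\mathrm{polylog}(L)$ samples, while $\gamma^*$ has order $L^3$.

### 5.1 Estimating the optimal value

The subroutine VALUE does not need observability. Define

$$\rho(\mathcal Z)=\inf_\lambda\max_{z\in\mathcal Z}\|z\|^2_{A(\lambda)^{-1}}.$$

**Theorem 3.** *Let $\mathcal Z$ be represented by any trellis of width $w$, and let $\epsilon>0$ and $\delta\in(0,1/2)$. There is an algorithm that, for every $\theta$, estimates $\max_z\theta^\top z$ to within $\epsilon$ with probability at least $1-\delta$, and always uses at most*

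$$d+(Cw\log L)^{9w}\rho(\mathcal Z)\,\epsilon^{-2}\log(2/\delta)$$

*samples. Any algorithm with this accuracy needs a budget of at least $\rho(\mathcal Z)\log(\frac1{2.4\delta})/(9\epsilon^2)$.*

VALUE applies (1) to differences $M(a,i)-M(a,j)$, where $a$ is in layer $p$ and $i,j$ are in layer $q$. It finds each difference by binary search with the following test.

> **Algorithm 2: COMPARE$(\beta)$.** Keep only the vertices on paths from $a$ to $i$ or $j$. Colour $i$ red and $j$ blue. For $t=q-1,\dots,p$:
>
> 1. For $u$ in layer $t$, let $R(u)$ be the largest weight of a path from $u$ to $i$ whose vertices after $u$ are all red. Define $B(u)$ likewise with blue paths to $j$. Estimate both.
> 2. Colour $u$ red if $\widehat R(u)>\widehat B(u)+\beta$, and blue otherwise.
> 3. If layer $t$ has only one colour, return that colour.

As long as COMPARE runs, both colours occur in every coloured layer. The red and blue networks therefore have width at most $w-1$, and step 1 can call VALUE recursively. The key fact, proved in Lemma 4, is that colouring errors do not accumulate from layer to layer. For fixed $w$, each round of Algorithm 1 makes polynomially many recursive calls.

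## 6 Discussion and Prior Art

**Combinatorial bandits.** Near instance-optimality is classical for matroids [4]. For general classes, the finite-confidence guarantees of [1, 2, 3] contain $\gamma^*$ or $\rho^*\log|\mathcal Z|$. Chen et al. [2] show that the factor $\log|\mathcal Z|$ is necessary for a class built from combinatorial designs. They also use random subsampling to verify one prescribed instance of that class cheaply. Theorem 2 gives one algorithm for all instances of a narrow class.

**Value estimation.** Maiti, Xu and Jamieson [5] show that adaptivity can beat a minimax Gaussian width by a polynomial factor. On a union of Euclidean balls, they estimate the value of each ball before searching within it. Our algorithm shares this principle of estimating values first. Meisami [6] determines the cost of value estimation for several action sets, including the cube. In both papers the learner measures whole actions, whereas ours measures coordinates.

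**Techniques.** Estimator (1) is randomized multilevel Monte Carlo [7, 8]. It has been iterated for nested expectations [9], where the nesting is given and has fixed depth. Newman [10] used induction on width to test membership in bounded-width branching programs with exact queries. The red–blue boundary resembles the competition interface of last passage percolation [11], and our windows exploit the merging of survivor paths familiar from Viterbi decoding. The new steps are the noise-stable width reduction (Lemma 4) and the charging of windows to $\rho^*$ (Appendix D).

Theorem 1 is included to calibrate the exponent and is assembled from known devices. These are moment matching [12], multiscale priors against adaptive stopping (compare [13]), maximal agreement couplings [14], and lazy simulation as in query composition theorems [15].

**Limitations.** The exponent of $\log L$ is located only between $w-2$ and $9w$, and the constants are not practical. We do not know whether Theorem 2 holds without observability.

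## A Outline and Notation

Appendix B proves Proposition 1 and Theorem 1. Appendix C proves Theorem 3, and Appendix D proves Theorem 2. The letters $c,C$ denote universal constants that may change between lines.

**Fractional samples.** Interpolating the partial sums of arm $i$ by independent Brownian bridges gives a Brownian motion with drift $\theta_i$. An algorithm can therefore *sample arm $i$ for any real time $T>0$* and obtain a fresh $N(\theta_i,1/T)$ variable. The number of actual pulls is at most the total time plus $d$.

**Change of measure.** We use [16, Lemma 1]. Suppose an algorithm makes a bounded number of pulls, $N_i$ of them on arm $i$, and $E$ is an event determined by its run. Then

$$\tfrac12\sum_i\mathbb E_\theta[N_i](\theta_i-\theta_i')^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big).\tag{2}$$

Here $\mathrm{kl}$ is binary relative entropy, and $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.

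## B Lower Bound Proofs

### B.1 Proof of Proposition 1

Place a single path of total weight $1$ in parallel with a complete width-two network of zero weights. All suboptimal paths have gap $1$, and $d\le5L$. The uniform design gives $\rho^*\le2Ld\le10L^2$.

Fix any $\lambda$. By symmetry of $\eta$, the expectation in $\gamma^*$ equals the expected longest path in the width-two network under the weights $\eta_e/\sqrt{\lambda_e}$. In each layer $t<L$, greedily take the better of the two outgoing arcs $e,e'$. Its conditional mean is

$$\sqrt{(\lambda_e^{-1}+\lambda_{e'}^{-1})/(2\pi)}\ \ge\ \Big(2\pi\sum_{i\in B_t}\lambda_i\Big)^{-1/2}.$$

The last arc has mean zero. By convexity, these means sum to at least $(L-1)^{3/2}/\sqrt{2\pi}$. ∎

### B.2 Proof of Theorem 1

**Step 1: A random tree of parameters.** Let $h=w-2$ and fix an integer $N\ge1$. Put

$$b=2^{4N+19},\qquad L=2b^h,\qquad a_k=2^{-kN}/L,\qquad \Sigma_k=\{2^{-j}a_{k-1}:1\le j\le N\}.$$

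Let $\pi_s^+$ be uniform on $\{-s,s\}$. Let $\pi_s^-$ put mass $1/8$ on each of $\pm2s$ and mass $3/4$ on $0$. These two laws have the same first three moments.

Take a $b$-ary tree with root at level $h$ and leaves at level $0$. A level-$k$ node with parameter $v$ gives its children independent parameters $u$ as follows.

- With probability $1/2$, the child is *null* and $u=0$.
- Otherwise draw $s$ uniformly from $\Sigma_k$. Toss a coin that shows $+$ with probability $\Phi(v/s)$, where $\Phi$ is the standard normal distribution function. Draw $u$ from $\pi_s^+$ or $\pi_s^-$ accordingly.

In both cases $|u|\le a_{k-1}$. Define $F_0=u$ at a leaf, and

$$F_k=\frac1b\sum_{\text{children}}\max(F_{k-1},r_{k-1}),\qquad r_k=\mathbb E[F_k\mid v=0].$$

**Step 2: The network.** A leaf is a two-arc path with weights $u$ and $0$. A level-$k$ node consists of $b$ cells in series. Each cell is a child's network in parallel with a bypass path of the same length and of total weight $b^{k-1}r_{k-1}$. The longest path through the node then has weight $b^kF_k$.

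Finally, put a bypass $z_0$ of weight $b^hr_h$ in parallel with the root. The result has width $h+2$, length $L$, and $d=(h+2)L$ arcs. Only the leaf weights are random.

Let $g_k(v)=\mathbb E[F_k\mid v]-r_k$, $G_k=g_k(a_k)$ and $e_k^2=\sup_v\mathrm{Var}(F_k\mid v)$.

**Lemma 1.** *The function $g_k$ is odd, increasing, and concave on $[0,\infty)$. Moreover, $G_k\ge48^{-k}a_k$ and $e_k\le2^{-N}G_k/8$.*

*Proof.* For $k=0$ we have $g_0(v)=v$ and $e_0=0$. For the inductive step, put $\psi(u)=\mathbb E[(F_{k-1}-r_{k-1})_+\mid u]$. Then $0\le\psi-(g_{k-1})_+\le e_{k-1}$, and

$$g_k(v)=\frac1{2N}\sum_{s\in\Sigma_k}\big(\Phi(v/s)-\tfrac12\big)W_s,\qquad W_s=\int\psi\,d(\pi_s^+-\pi_s^-).$$

Concavity and $2^{-N}\le s/a_{k-1}\le1$ give

$$W_s\ge\tfrac12g_{k-1}(s)-\tfrac18g_{k-1}(2s)-e_{k-1}\ge\tfrac14g_{k-1}(s)-e_{k-1}\ge\frac{sG_{k-1}}{8a_{k-1}}>0 .$$

This proves the claims about the shape of $g_k$. Since $\Phi(x)-\frac12\ge x/3$ on $[0,1]$, it also gives $G_k\ge2^{-N}G_{k-1}/48$.

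Independence of the children gives $e_k^2\le(e_{k-1}^2+G_{k-1}^2)/b\le2G_{k-1}^2/b$. Hence $e_k\le48\cdot2^{-N-9}G_k\le2^{-N}G_k/8$. ∎

**Step 3: Each level saves a factor $N$.** Regard every node as a unit-variance Gaussian arm whose mean is its parameter.

**Lemma 2.** *A test that makes a bounded number of pulls at level $k-1$ can be simulated exactly by a test that makes a bounded number of pulls at level $k$. For all values of the level-$k$ parameters, the expected number of pulls is multiplied by at most $C/N$.*

*Proof.* The simulator decides which children are null and draws the scales of the others. Null children cost nothing to simulate. The coin of a child of scale $s$ can be tossed with $s^{-2}$ fresh pulls of its parent, by taking the sign of their sum. We delay this toss.

Let $p_t^\pm$ be the joint density of $t$ pulls when the mean is drawn from $\pi_s^\pm$. Put $\mu_t=\min(p_t^+,p_t^-)$, and note that $\int\mu_{t+1}(y,y')\,dy'\le\mu_t(y)$. Given the child's history $y$, answer its next pull as follows.

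- If the coin is untossed, answer from the sub-density $\mu_{t+1}(y,\cdot)/\mu_t(y)$. With the remaining probability, toss the coin.
- If the coin has been tossed, now or earlier, with result $\pm$, answer from the density proportional to $p_{t+1}^\pm(y,\cdot)-\mu_{t+1}(y,\cdot)$.

By induction, given the coin, the history has density $\mu_t$ on the event "untossed" and $p_t^\pm-\mu_t$ on the event "tossed". The simulation is therefore exact. It tosses each coin at most once.

Fix a child, and condition on the test's randomness and on the streams of all other children. The number $\tau$ of pulls of this child is then a bounded stopping time of its stream $Y_1,Y_2,\dots$. Let $\mathbb E_0$ refer to a standard normal stream with partial sums $S_t$, and put

$$\Lambda_t^\pm=\int e^{uS_t-tu^2/2}\,\pi_s^\pm(du).$$

At scale $s$, the probability of a toss is

$$P_s=1-\mathbb E_0\min(\Lambda_\tau^+,\Lambda_\tau^-)=\mathbb E_0(\Lambda_\tau^+-\Lambda_\tau^-)_+ .$$

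Let $X_t=t+\max_{i\le t}S_i^2$ and $X=X_\tau$. Doob's inequality and Wald's identity give $\mathbb E_0X\le5\mathbb E_0\tau$.

If $s^2X\le1$, the fourth derivative of $u\mapsto e^{uS_\tau-\tau u^2/2}$ is at most $CX^2$ in absolute value on $[-2s,2s]$. Moment matching then gives $|\Lambda_\tau^+-\Lambda_\tau^-|\le Cs^4X^2$.

Otherwise $\zeta=\min\{t:s^2X_t>1\}$ is at most $\tau$. We have

$$\Lambda_\zeta^+\le e^{1+s|Y_\zeta|}\le e^2+s^4Y_\zeta^4e^{1+|Y_\zeta|}.$$

Bound the last term by its sum over all times up to $\tau$. Optional stopping and Wald's identity give

$$\mathbb E_0[\Lambda_\tau^+;\zeta\le\tau]=\mathbb E_0[\Lambda_\zeta^+;\zeta\le\tau]\le e^2\,\mathbb P_0(s^2X>1)+Cs^4\mathbb E_0\tau .$$

Combining the two cases and summing geometric series,

$$\sum_{s\in\Sigma_k}s^{-2}P_s\le C\,\mathbb E_0\sum_s\min(s^{-2},s^2X^2)+C\,\mathbb E_0\tau\le C\,\mathbb E_0\tau .$$

Each scale has probability $1/(2N)$, so the expected cost of the child is at most $C\mathbb E_0\tau/N$. The child is null with probability $1/2$, so $\mathbb E_0\tau\le2\mathbb E\tau$. Summing over the children proves the lemma. ∎

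**Step 4: Conclusion.** Give the root the parameter $\pm a_h$. By Lemma 1 and Chebyshev's inequality, $F_h-r_h$ is within $G_h/2$ of $\pm G_h$ with probability at least $63/64$. On this event, $z_0$ is suboptimal under $+a_h$. Under $-a_h$ it is the unique optimum, with all gaps at least $LG_h/4$, and the uniform design gives

$$\rho^*\le\bar\rho:=32(h+2)48^{2h}/a_h^2 .$$

Our parameters satisfy $d\le\bar\rho\le L^4$.

Suppose a $0.05$-PAC algorithm stops within $T$ pulls with probability at least $1/2$ on every instance with $\rho^*\le\bar\rho$. Consider the test that accepts if the algorithm returns $z_0$ within $T$ pulls. Under $-a_h$ it accepts with probability at least $0.45\cdot63/64>0.44$. Under $+a_h$ it accepts with probability at most $0.05+1/64<0.07$. Ties among other paths do not matter, because the acceptance probability is continuous in $\theta$ and instances with a unique optimum are dense.

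Apply Lemma 2 $h$ times, and then apply (2) and Pinsker's inequality to the root. This gives

$$2a_h^2(C/N)^hT\ge2(0.37)^2 .$$

For small enough $c$, this inequality fails at $T=\lfloor2(cN)^h\bar\rho\rfloor$. So on some instance with $\rho^*\le\bar\rho$, the algorithm uses more than $(cN)^h(\rho^*+d)$ pulls with probability at least $1/2$. Finally, $N\ge\log_2L/(24h)$. ∎

## C Value Estimation Proofs

Fix positive weights $\lambda_i$, not necessarily normalized. The *variance* of a path is the sum of $1/\lambda_i$ over the coordinates where its labels equal one. For $I=[p,q]$, put $\lambda(I)=\sum_{p<t\le q}\sum_{i\in B_t}\lambda_i$.

A *strip* on a dyadic interval $I=[p,q]$ is the subgraph induced by sets $U_t\subset V_t$, $p\le t\le q$. Its width is $\max_t|U_t|$. In this appendix $M$ refers to paths inside the strip, and $\nu(a,b)$ is the largest variance of such a path from $a$ to $b$. Infinite entries of $M$ are known without sampling. Every subroutine call uses fresh samples.

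**Lemma 3 (VALUE).** *Let $k\le w$ and $K_k=2(Cw^4n^9)^{k-1}$. Consider a strip of width at most $k$ that contains a path from $a\in U_p$ to $b\in U_q$. For any $\sigma>0$ and $\delta\in(0,1)$, one can estimate $M(a,b)$ to within $\sigma\sqrt{\nu(a,b)}$ with probability at least $1-\delta$. The sampling time is always at most $K_k\lambda(I)\sigma^{-2}\log(2/\delta)$.*

For $k=1$ there is only one path, and it suffices to sample each coordinate for time $2\lambda_i\sigma^{-2}\log(2/\delta)$. The inductive step passes through differences. Put $\delta_0=1/(32wL(n+1))$.

**Lemma 4 (Width reduction).** *Assume Lemma 3 for width $k-1$. In a strip of width at most $k$, let $i,j\in U_q$ be reachable from $a\in U_p$, and let $\nu\ge\max(\nu(a,i),\nu(a,j))$. Then $\phi=M(a,i)-M(a,j)$ can be estimated to within $\sigma\sqrt\nu$ with probability at least $1-\delta_0$, in time at most $K'\lambda(I)/\sigma^2$, where $K'=Cw^3n^5K_{k-1}$. The same holds with the direction of the paths reversed.*

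*Proof.* If $i=j$ or $\nu=0$, then $\phi=0$. Otherwise delete the vertices that are on no path from $a$ to $i$ or $j$. Every remaining path extends to such a path, so its variance is at most $\nu$. Also $U_p=\{a\}$, so COMPARE always returns a colour. Put

$$\sigma'=\frac{\sigma}{3n},\qquad \alpha=\frac{\sigma\sqrt\nu}{3},\qquad \delta'=\frac{\delta_0}{5w^2L(n+1)} .$$

All calls to VALUE below use the parameters $(\sigma',\delta')$.

**Step 1: Implementing COMPARE.** Estimate every arc, viewed as a strip of width one. Whenever all layers of a dyadic $J\subset I$ have been coloured without stopping, estimate the matrices of the red strip and the blue strip on $J$. Both strips have width at most $k-1$.

One run makes at most $5w^2L$ calls. There are at most $n$ dyadic lengths, so its time is at most

$$3nw^2K_{k-1}\lambda(I)\,\sigma'^{-2}\log(2/\delta').\tag{3}$$

For $u\in U_t$, the value $R(u)$ is a $(\max,+)$ product of one layer of arcs with at most $n-1$ stored red matrices that cover $[t+1,q]$. The same holds for $B(u)$. If all calls succeed, both estimates have error at most $n\sigma'\sqrt\nu=\alpha$.

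**Step 2: Errors do not accumulate.** Suppose $\phi>\beta+2\alpha$, and let $P$ be a best path from $a$ to $i$. For $u\in P$,

$$M(a,i)=M(a,u)+M(u,i),\qquad M(a,j)\ge M(a,u)+M(u,j).$$

Hence $M(u,j)\le M(u,i)-\phi$.

We show by backward induction that every coloured vertex of $P$ is red. This holds for $i$. If the vertices of $P$ after $u$ are red, then $R(u)=M(u,i)$. However the other vertices are coloured, $B(u)\le M(u,j)$. Thus

$$\widehat B(u)+\beta\le M(u,i)-\phi+\alpha+\beta<M(u,i)-\alpha\le\widehat R(u),$$

and $u$ is red. So no layer is entirely blue, and COMPARE returns red.

If $\phi<\beta-2\alpha$, the same argument along a best path to $j$ shows that COMPARE returns blue. Consequently, the answer red implies $\phi\ge\beta-2\alpha$, and the answer blue implies $\phi\le\beta+2\alpha$.

**Step 3: Binary search.** One pass of arc estimates places $\phi$ in an interval of length $4L\alpha$. Bisect this interval $n$ times with COMPARE. By Step 2, $\phi$ stays within $2\alpha$ of the current interval. The final length is $2\alpha$, so the final midpoint has error at most $3\alpha=\sigma\sqrt\nu$.

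All calls succeed with probability at least $1-\delta_0$. The time is at most $n+1$ times (3), and $\log(2/\delta')\le Cwn$. The reversed case is symmetric. ∎

*Proof of Lemma 3, inductive step.*

**Step 1: A sum of corrections.** Let $r=(r_p,\dots,r_q)$ be a path from $a$ to $b$ of *largest variance* $\nu=\nu(a,b)$. This choice does not involve $\theta$.

For a dyadic $J=[x,x']\subset I$, let $\nu_J$ be the variance of $r$ on $J$. By maximality of $r$, we have $\nu(r_x,r_{x'})=\nu_J$. The $\nu_J$ of any one length sum to $\nu$.

If $|J|\ge2$ and $y$ is the midpoint of $J$, define

$$\begin{aligned}D_J&=M(r_x,r_{x'})-M(r_x,r_y)-M(r_y,r_{x'})\\&=\max_u\big\{[M(r_x,u)-M(r_x,r_y)]+[M(u,r_{x'})-M(r_y,r_{x'})]\big\}.\end{aligned}$$

Here $u$ ranges over the vertices of layer $y$ that lie on a path from $r_x$ to $r_{x'}$. All paths in this formula have variance at most $\nu_J$. Writing $\theta(r)$ for the weight of $r$, telescoping gives

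$$M(a,b)=\theta(r)+\sum_JD_J .$$

By Lemma 4, for any $s>0$ we can estimate $D_J$ to within $s\sqrt{\nu_J}$ in time at most $4wK'\lambda(J)/s^2$, with failure probability at most $2w\delta_0$.

**Step 2: Multilevel summation.** Put $s=\sigma/(17n)$. For $0\le j\le n$, let $\widehat D_{J,j}$ be an estimate of $D_J$ with accuracy $s2^{-j}\sqrt{\nu_J}$. Estimate $\sum_JD_J$ by (1). Estimate $\theta(r)$ by sampling each coordinate for time $\lambda_i/s^2$.

For the analysis, imagine that the whole table $(\widehat D_{J,j})$ is drawn independently of the variables $\xi_{J,j}$. There are fewer than $L$ intervals $J$, so all entries are accurate with probability at least $15/16$.

Given an accurate table, the mean of (1) is $\sum_J\widehat D_{J,n}$. This is within $s2^{-n}L\sqrt\nu\le s\sqrt\nu$ of $\sum_JD_J$. The conditional variance of (1) is at most

$$\sum_J\sum_{j=1}^n4^j(3s2^{-j})^2\nu_J\le9n^2s^2\nu .$$

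The estimate of $\theta(r)$ is unbiased and has variance $s^2\nu$. Apply Chebyshev's inequality to both at four standard deviations. With probability at least $13/16$, the total error is at most $(1+12n+4)s\sqrt\nu\le\sigma\sqrt\nu$.

**Step 3: Time and confidence.** Entry $(J,j)$ is needed with probability at most $2\cdot4^{-j}$. The expected time is therefore at most

$$\frac{\lambda(I)}{s^2}+\sum_J\sum_{j=0}^n\frac{8wK'\lambda(J)}{s^2}\le\frac{Cwn^4K'\lambda(I)}{\sigma^2}.$$

Abort and return $0$ if the time would exceed sixteen times this bound. By Markov's inequality, the success probability is still at least $3/4$. The median of $O(\log(2/\delta))$ independent runs then succeeds with probability at least $1-\delta$. Since $wn^4K'=Cw^4n^9K_{k-1}$, the induction closes. ∎

*Proof of Theorem 3.* The case $\mathcal Z=\{0\}$ is trivial. Otherwise, choose a design $\lambda$ under which every source–sink path has variance at most $2\rho(\mathcal Z)$. Apply Lemma 3 to the whole trellis with $\sigma=\epsilon/\sqrt{2\rho(\mathcal Z)}$.

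For the lower bound, take an algorithm that uses exactly $T$ pulls, and put $\lambda_i=(\mathbb E_{\theta=0}N_i+T/d)/(2T)$. Some $z\in\mathcal Z$ has $\nu:=\|z\|^2_{A(\lambda)^{-1}}\ge\rho(\mathcal Z)$. Let $\theta'_i=3\epsilon z_i/(\lambda_i\nu)$. The optimal value is $0$ at $\theta=0$ and at least $3\epsilon$ at $\theta'$, so the algorithm distinguishes them. By (2), $9T\epsilon^2/\nu\ge\log\frac1{2.4\delta}$. ∎

## D Fixed Confidence Upper Bound Proof

We prove Theorem 2. By observability, items correspond one-to-one to source–sink paths. In particular, $\Delta_u=0$ exactly when $u$ lies on $z_*$.

Use Lemma 3 with all $\lambda_i=1$. On a dyadic interval $J$, both $\lambda(J)$ and the variance of any path are at most $m|J|$. In round $k$, estimating the matrix of $J$ therefore takes time at most

$$Cw^2n^2m^2K_w\log(2/\delta_k)\cdot|J|^2/\epsilon_k^2 .\tag{4}$$

**Step 1: A good event.** With probability at least $1-\delta/2$, the initial pulls satisfy $\|\widehat\theta-\theta\|_1\le H$. Round $k$ calls VALUE at most $2Lw^2$ times, so all calls in all rounds succeed with probability at least $1-\delta/2$. Assume both events. In round $k$, each matrix product then has error at most $\epsilon_k/32$, and each local gap has error at most $\epsilon_k/8$.

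**Step 2: Correctness.** We claim that at the start of round $k$, all vertices of $z_*$ are active and every active vertex has gap at most $2\epsilon_k$. For $k=1$ this follows from $\|\widehat\theta-\theta\|_1\le H$.

The window of radius $L$ is always conclusive, so every round ends. In a conclusive window, let $a_*,b_*$ be the vertices of $z_*$ in layers $p,q$. Then $g_{a_*b_*}(u)$ is the gap of the best path through $a_*$, $u$ and $b_*$. It vanishes if $u$ lies on $z_*$, so that vertex is not marked. If $u$ is not marked, then

$$\Delta_u\le g_{a_*b_*}(u)\le\frac{\epsilon_k}2+\frac{\epsilon_k}4+\frac{\epsilon_k}8<\epsilon_k=2\epsilon_{k+1}.$$

This proves the claim.

The algorithm thus returns $z_*$ by the end of the first round with $\epsilon_k\le\min_{z\ne z_*}\Delta_z$. This minimum is at least $1/\sqrt{\rho^*}$. Hence every executed round satisfies

$$\log(2/\delta_k)\le Cwn\log\big(\log(3+d+\rho^*)/\delta\big).\tag{5}$$

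**Step 3: A lower bound on $\rho^*$.** For a dyadic $J=[x,x']$, let $\Delta_J$ be the least gap of a path that avoids $z_*$ in all of the layers $x+1,\dots,x'$. Set $\Delta_J=\infty$ if there is no such path.

By observability, such a path $z$ differs from $z_*$ in each of the blocks $B_{x+1},\dots,B_{x'}$. For any design $\lambda$, the Cauchy–Schwarz inequality gives $\|z-z_*\|^2_{A(\lambda)^{-1}}\ge|J|^2/\lambda(J)$. Therefore

$$\frac{|J|^2}{\Delta_J^2}\le\lambda(J)\max_{z\ne z_*}\frac{\|z-z_*\|^2_{A(\lambda)^{-1}}}{\Delta_z^2}.$$

Sum over the dyadic intervals of all $n$ lengths and take the infimum over $\lambda$:

$$\sum_J|J|^2/\Delta_J^2\le n\rho^* .\tag{6}$$

**Step 4: A long window has a long competitor.** Call $J$ *contested* in round $k$ if $\Delta_J\le4\epsilon_k$. We claim that if radius $\ell$ is tried at layer $t$, then $[t-\ell,t+\ell]$ contains a contested interval of length at least $\ell/8$.

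For $\ell\le8$, the interval $[t-1,t]$ is contested, because $A_t$ contains a vertex off $z_*$.

Now let $\ell\ge16$, and let $[p,q]$ be the previous window, of radius $\ell/2$. Suppose it contains no contested interval of length $\ell/8$. We show that it was conclusive, which is a contradiction.

Write $f=\theta^\top z_*$, $P(u)=M(\text{source},u)$ and $S(u)=M(u,\text{sink})$. Then $\Delta_u=f-P(u)-S(u)$. We first prove that

$$M(a,u)=S(a)+P(u)-f\qquad(a\in A_p,\ u\in A_t).\tag{7}$$

If $p=0$, then $S(a)=f$ and (7) is immediate. Otherwise $[p,t]$ contains two consecutive dyadic intervals $J_1,J_2$ of length $\ell/8$. Neither is contested, so every path of gap at most $4\epsilon_k$ meets $z_*$ in both.

Follow a best path through $a$ to a point where it meets $z_*$ in $J_1$. Continue along $z_*$ to a point in $J_2$ where it meets a best path through $u$, and follow that path to the sink. The resulting path contains $a$ and $u$, and its gap is at most $\Delta_a+\Delta_u\le4\epsilon_k$.

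The best path through both $a$ and $u$ therefore also meets $z_*$ in $J_1$. Cut it there and complete each piece with $z_*$. This yields a path through $a$ and a path through $u$ whose gaps add up to its gap. So its gap is exactly $\Delta_a+\Delta_u$, that is,

$$P(a)+M(a,u)+S(u)=f-\Delta_a-\Delta_u .$$

This is (7).

The same argument gives $M(u,b)=S(u)+P(b)-f$ for $b\in A_q$. All these entries are finite, and

$$M(a,u)+M(u,b)=S(a)+P(b)-f-\Delta_u .$$

Since $A_t$ contains a vertex of gap zero, $g_{ab}(u)=\Delta_u$ for all active $a,b$. By Step 1, the estimates $\widehat g_{ab}(u)$ vary by at most $\epsilon_k/4$. The window was conclusive, and the claim follows.

**Step 5: Summing the costs.** By Step 4, every interval treated in round $k$ lies inside an interval of length $33|J'|$ centred on some contested $J'$. The dyadic intervals inside any interval of length $\ell$ have squared lengths summing to at most $2\ell^2$. Therefore

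$$\sum_k\ \sum_{J\text{ treated in round }k}\frac{|J|^2}{\epsilon_k^2}\le C\sum_{J'}|J'|^2\sum_{k:\,\epsilon_k\ge\Delta_{J'}/4}\epsilon_k^{-2}\le C\sum_{J'}\frac{|J'|^2}{\Delta_{J'}^2}\le Cn\rho^*,$$

where the last inequality is (6). By (4) and (5), the total time spent in VALUE is at most

$$Cm^2w^3n^4K_w\,\rho^*\log\big(\log(3+d+\rho^*)/\delta\big),$$

and $Cw^3n^4K_w\le(Cw\log L)^{9w}$. The initial pulls and the rounding of fractional samples add at most $2d$ pulls. ∎
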